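# DeTRL: Learning Deep Shared Representations of Bounded Fan-In and Any Width in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized decentralized learning trains one representation for the whole network and one head for each worker. For non-linear representations, existing analyses give a stationary point, which may be far from the truth. We propose a decentralized algorithm, DeTRL, that learns the true representation. It applies to ReLU representations of any constant depth and any width, with a dense first layer and bounded fan-in above it. The hidden weights and biases need no rank, separation or randomness condition, and the heads read only the top layer. With Gaussian inputs, noisy labels and the usual diversity condition on the heads, the cost is polynomial in the dimension, the width and the inverse accuracy. The number of samples required per worker falls in inverse proportion to the number of workers, down to two. For bias-free networks, logarithmically many workers with slightly perturbed heads are enough.

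## 1 Introduction

Workers with different tasks often depend on the same features. Personalized learning exploits this by writing the model of worker $i$ as $\theta_i\circ\phi$, with a global representation $\phi$ and a local head $\theta_i$. Once $\phi$ is known, a worker needs only enough data to fit its head.

Collins et al. (2021) proved that a server-based method recovers the true representation when it is linear. Xiong, Yan, Wang and Li (2024) removed the server and allowed non-linear representations. Their analysis of DePRL bounds gradient norms and consensus error, which does not show that the true representation is found. Statistical analyses do give such guarantees, but they assume that a non-convex empirical risk can be minimized globally.

The obstacle is computational. Even one hidden layer is hard to learn from a single task with Gaussian inputs (Li, Zadik and Zampetakis 2024). Fully polynomial algorithms for one bias-free hidden layer with positive output weights appeared only recently (Zheng 2026; Diakonikolas et al. 2026). For deep networks with arbitrary weights, the algorithm of Chen, Klivans and Meka (2021) is exponential in the total size and in the inverse accuracy. This leaves the following question.

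*Can heterogeneous workers recover a deep, wide, non-linear shared representation in polynomial time, while each of them holds very little data?*

We answer yes for Gaussian inputs, provided that each top-layer feature is computed by a subnetwork of constant size. Known lower bounds show that some such restriction is needed (Remark 2). Our contributions are as follows.

• **DeTRL Algorithm.** The workers use gossip to track small subspaces of high-order tensors. They then read off the hyperplanes along which the features bend.

• **Global Guarantee.** With diverse heads, DeTRL returns a representation of the true width that reproduces every true feature (Theorem 1). This gives linear speedup and generalization to new workers (Corollary 1).

• **Few Workers.** Diversity requires at least as many workers as features. For bias-free networks, we replace it by inverse-polynomial perturbations of the heads of logarithmically many workers (Theorem 2).

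## 2 System Model and Problem Formulation

**Notation.** Let $\gamma$ be the standard Gaussian density and $Z$ a standard Gaussian vector. Norms and inner products are those of $L^2(\gamma)$ for functions, and Euclidean for vectors and tensors. For a tensor $S$ of order $n$, put
$$S(x)=\langle S,x^{\otimes n}\rangle,\qquad H_S(x)=\mathbb E\,S(x+\mathrm iZ)/\sqrt{n!}.$$
These Hermite polynomials are orthogonal across orders, and
$$\|H_S\|=\|\operatorname{Sym}S\|\le\|S\|,\qquad \mathbb E[H_S(Z)e^{\mathrm i\zeta\cdot Z}]=\mathrm i^nS(\zeta)e^{-\|\zeta\|^2/2}/\sqrt{n!}.\tag{1}$$
Let $\partial_a^*=x_a-\partial_a$. Then $\partial_a^*H_S=\sqrt{n+1}\,H_{S\otimes \mathbf e_a}$. Also $\partial_aH_S=H_{S'}$, where $S'$ is $n^{-1/2}$ times the sum of the $n$ contractions of $S$ with $\mathbf e_a$. Either operation multiplies the tensor norm by at most $\sqrt{n+1}$. A *word* is a product, possibly empty, of these operators.

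**Consensus-based Decentralized Learning.** There are $N$ workers on a graph. In one gossip round, each worker replaces its message by a weighted average over its neighborhood, with weights given by a matrix $\mathbf P$. The workers share a random seed. We count real arithmetic operations, and allow Gaussian sampling and eigendecomposition at polynomial cost.

**Personalization via Common Representation.** Worker $i$ has regression function
$$f_i(x)=\langle\theta_i,\phi(x)\rangle,\qquad \phi=(\phi_1,\dots,\phi_k):\mathbb R^d\to\mathbb R^k.$$
A function in the class $\mathcal F_{s,\sigma}$ is given by at most $s$ affine hyperplanes and one polynomial for each sign pattern. Each polynomial has degree at most $s$ and norm at most $\sigma$. The function equals that polynomial on the corresponding cell, and it need not be continuous.

A ReLU network with $u$ units belongs to this class with $s=2^u$, because the input of its $a$-th unit is always one of $2^{a-1}$ affine functions. Hence $s$ is constant for all top-layer features of a constant-depth network whose layers above the first have bounded fan-in. The widths may be arbitrary, and polynomially bounded weights give a polynomial $\sigma$. The class also contains maxout units with boundedly many pieces, ReLU-gated units and oblique decision trees of constant depth.

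## 3 DeTRL Algorithm

Let $\epsilon,\delta\in(0,1)$ be the accuracy and the failure probability. Let $\sigma\ge1$ and $\lambda\in(0,1]$ be as in Section 4.2. Put $c=142s+250$, and let $C=C(s,c)\ge 1$ be the integer from Lemma 5. Set
$$Q=\frac{Q_0\,dk\sigma}{\lambda\epsilon\delta},\quad \kappa=Q^{-C-c},\quad T=4L(2d+1)^C(4L+C)^C\sigma^2,\quad D=\lceil 2T/\kappa^2\rceil,$$
where $L$ is the largest power of two not exceeding $Q^{70}$. Choose an integer $C'=C'(s)$ with $6Q^{-C'}\le\kappa^2/T$. The constant $Q_0=Q_0(s)$ is chosen last and is sufficiently large. All implied constants may depend on $s$. The algorithm has $K=1+\log_2L$ stages.

Tensors are stored as *trains*, $S_{a_1\dots a_n}=S_1[a_1]\cdots S_n[a_n]$, where the factors are matrices of polynomial size. Sums, tensor products, contractions and inner products of trains take polynomial time.

**Consensus-based Moment Update.** For test functions $h,h'$, define
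$$\langle h,h'\rangle_*=\frac1N\sum_i\langle f_i,h\rangle\langle f_i,h'\rangle,\qquad \|h\|_*^2=\langle h,h\rangle_*.$$
Each worker splits its $m$ samples into pairs and assigns each pair independently to a uniformly random stage. Let $\bar m=N\lfloor m/2\rfloor$. In a stage with test vector $\psi$, a pair $(x,y),(x',y')$ contributes the symmetric part of $(K/\bar m)\,\bar y\bar y'\psi(x)\psi(x')^\top$, where bars denote clipped labels. The workers sum these contributions by gossip. This estimates the Gram matrix of the tests under $\langle\cdot,\cdot\rangle_*$ (Lemmas 1 and 2).

**Local Subspace Update.** All workers keep the same chain of spaces $V_t\subseteq V_{t-1}\otimes\mathbb R^d$, starting with $V_0=\mathbb R$ and $V_1=\mathbb R^d$. Suppose its current length is $t_0$. Put $E_0=\mathbb R$. For $1\le n\le6t_0$, let $E_n$ be the sum of the spaces
$$(V_{n_1-1}\otimes\mathbb R^d)\otimes\dots\otimes(V_{n_j-1}\otimes\mathbb R^d)\tag{2}$$
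over all ways of writing $n=n_1+\dots+n_j$ with $j\le6C'$ and $1\le n_a\le t_0$. For $t_0<t\le2t_0$, the network estimates the quadratic form
$$G_t(q)=\sum_{n=0}^{3t}\ \sum_{g}\ \sum_{\mathcal D}\|\mathcal DH_{q\otimes g}\|_*^2,\qquad q\in E_t.\tag{3}$$
Here $g$ runs over an orthonormal basis of $E_n$, and $\mathcal D$ runs over words of length at most $C$. Let $Y_t$ be the span of the top $D$ eigenvectors of the estimate, or all of $E_t$ if its dimension is smaller. In increasing order of $t$, let $V_t$ be the orthogonal projection of $Y_t$ onto $V_{t-1}\otimes\mathbb R^d$.

**Local Direction Decoding.** Write orthonormal bases of the chain as $U_t=(U_{t-1}\otimes I)A_t$. Start a run with a coordinate vector $\omega\in\mathbb R^{\dim V_L}$. For $t=L,\dots,1$:

1. Reshape $A_t\omega$ into a matrix $X_t$ with $d$ columns, so that $\|X_t\|_F=1$.
2. Add both signs of a top right singular vector of $X_t$ to a list $\mathcal V$.
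3. Draw $g_t$ with density $\|X_tg\|^2\gamma(g)$, and set $\omega\leftarrow X_tg_t/\|X_tg_t\|$.

The density in step 3 is a mixture over the rows of $X_t$, and each component changes only one Gaussian coordinate. Each coordinate vector is used for $\lceil8DQ\rceil$ runs.

**Global Representation Update.** The candidate indicators are $\mathbf 1[v\cdot x>\beta]$, with $v\in\mathcal V$ and $\beta$ in a grid of $[-Q,Q]$ of spacing at most $Q^{-34}$. Let $\mathbf b(x)$ list all products of at most $s$ candidates with one orthonormal Hermite basis polynomial of degree at most $s$.

By Monte Carlo with the shared seed, compute $\Gamma\succ0$ with $0\preceq\Gamma-\mathbb E\mathbf b\mathbf b^\top\preceq Q^{-8}I$. Run the last stage with $\psi=\Gamma^{-1/2}\mathbf b$. Output $\hat\phi=U^\top\psi$, where $U$ holds the top $k$ eigenvectors of the estimated matrix.

> **Algorithm 1: DeTRL**
> 1. Set $V_0=\mathbb R$ and $V_1=\mathbb R^d$.
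> 2. For $t_0=1,2,4,\dots,L/2$: build (2), estimate (3) by gossip, and extend the chain to length $2t_0$.
> 3. Decode the list $\mathcal V$ and form $\mathbf b$.
> 4. Run the last stage and output $\hat\phi$.

**Remark 1.** No head is fitted during training. Each pair of samples is used in one stage only.

## 4 Convergence Analysis

### 4.1 $\epsilon$-Approximation Solution

We call $\hat\phi$ an *$\epsilon$-approximation solution* if
$$\min_{\hat\theta}\|\langle\theta,\phi\rangle-\langle\hat\theta,\hat\phi\rangle\|\le\epsilon\|\theta\|\qquad\text{for all }\theta\in\mathbb R^k.\tag{4}$$
For the square loss, (4) puts the objective $\frac1N\sum_i\min_{\hat\theta_i}F_i(\hat\theta_i\circ\hat\phi)$ within $\frac{\epsilon^2}N\sum_i\|\theta_i\|^2$ of its global minimum. Here $F_i$ is the population loss of worker $i$.

### 4.2 Assumptions

**Assumption 1 (Consensus Matrix).** $\mathbf P$ is doubly stochastic and $\|\mathbf P-\mathbf 1\mathbf 1^\top/N\|_{\rm op}\le1-\rho$ for some $\rho>0$.

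**Assumption 2 (Local Data).** The workers are independent. Worker $i$ has $m\ge2$ independent samples with $x\sim\mathcal N(0,I_d)$, $\mathbb E[y\mid x]=f_i(x)$ and $\mathbb Ey^4\le\sigma^4$. If the heads are random, this holds given the heads.

**Assumption 3 (Representation).** Every $\phi_j$ belongs to $\mathcal F_{s,\sigma}$.

**Assumption 4 (Diverse Heads).** $\frac1N\sum_i\theta_i\theta_i^\top\succeq\lambda I_k$.

**Assumption 5 (Perturbed Heads).** All hyperplanes of the features pass through the origin. The entries $\theta_{ij}\in[-1,1]$ are independent, with densities at most $1/\lambda$.

Assumption 4 is the condition used for linear representations by Collins et al. (2021). Assumption 5 is an alternative to it. It allows every head to be one worst-case vector plus independent uniform noise of width $\lambda$.

### 4.3 Convergence Analysis for DeTRL

**Theorem 1.** *For every $s$ there is a constant $C_s$ with the following property. Under Assumptions 1–4, if $mN\ge Q^{C_s}$, then with probability at least $1-\delta$ all workers output the same $\epsilon$-approximation solution $\hat\phi$, of width at most $k$.*

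*The algorithm uses $O(\rho^{-1}\log Q\log(NQ))$ gossip rounds, with messages of $Q^{C_s}$ numbers. Apart from gossip, each worker performs $mQ^{C_s}$ operations.*

**Corollary 1.** *It suffices that each worker has $m=\max\{2,\lceil Q^{C_s}/N\rceil\}$ samples. Suppose training succeeds, and consider any old or new worker with head $\theta$ and $\mathbb Ee^{y^2/\sigma^2}\le2$. From $m'\ge2$ fresh samples, it can attain expected excess square loss*
$$O\!\left(\epsilon^2\|\theta\|^2+\frac{\sigma^2k\log^2m'}{m'}\right).$$

The data requirement therefore has a **linear speedup** in $N$, and the cost of fitting a head does not depend on $d$. The case $k=N=1$ already learns every constant-size deep ReLU network, with biases and noisy labels, in time polynomial in $d\sigma/\epsilon$.

For the second theorem, split the workers into $K$ nearly equal groups. Each stage averages the pairs of its own group, and $\langle\cdot,\cdot\rangle_*$ averages over that group. The algorithm stops after step 3.

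**Theorem 2.** *Under Assumptions 1–3 and 5, suppose that $N\ge K=O(\log Q)$ and $mN\ge Q^{C_s}$. With probability at least $1-\delta$ over the heads, the data and the algorithm, $\mathbf b$ is an $\epsilon$-approximation solution of width at most $Q^{C_s}$. The costs are as in Theorem 1.*

**Remark 2.** The dependence on $s$ cannot be removed. Assumption 4 holds when $k=1$ and all heads equal $1$, and the single feature may then be any one-hidden-layer network with $s$ units. Correlational statistical query algorithms need complexity $d^{\Omega(s)}$ for this class (Diakonikolas et al. 2020). For $s=\omega(\sqrt{d\log d})$, a polynomial-time learner would give a quantum polynomial-time algorithm for approximating GapSVP within polynomial factors (Li, Zadik and Zampetakis 2024).

### 4.4 Intuitions and Proof Sketch

Let $w$ be normal to a hyperplane along which some feature bends. We keep $w^{\otimes t}$ close to $V_t$ until $t$ is polynomially large, and then decode $w$. There are three difficulties.

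1) ***Depth.*** The Hermite tensors of a deep feature are not rank one, and no head reads its inner neurons. We show that a differential operator of constant order turns the feature into Gaussian integration over a flat inside the hyperplane. That functional detects every direction normal to the flat, using only test tensors built from those same directions (Lemma 5).

2) ***Error growth.*** The test tensors are known only approximately, and each stage amplifies their error. The spaces (2) raise that error to an arbitrary constant power, which offsets the amplification (Lemma 3).

3) ***High order.*** The usual Monte Carlo formula for $H_S$ has variance exponential in the order. A discrete iterated integral has constant variance and can be computed on a train (Lemma 1).

## 5 Conclusions

Heterogeneous workers can recover a deep representation of bounded fan-in and any width in polynomial time, without a server and with two samples each. The result is theoretical. The exponent $C_s$ is large, and our compactness argument does not give its value. We do not claim that the total sample size is optimal, and the output need not have the architecture of $\phi$. Our analysis does not cover non-Gaussian inputs, or biases in Theorem 2.

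## Appendix A: Related Work

**Shared representations.** Pillutla et al. (2022) and Xiong et al. (2024) study stationarity. Du et al. (2021) give statistical guarantees for empirical risk minimizers. Collins et al. (2024) show that multi-task training of a two-layer network finds a low-dimensional linear subspace on which the labels depend. Our features may jointly depend on all $d$ directions, and $k$ may far exceed $d$.

**Learning neural networks.** Ge et al. (2019) and Awasthi et al. (2021) learn one hidden layer under non-degeneracy conditions. Without such conditions, Diakonikolas and Kane (2024a) take time $(dk/\epsilon)^{O(k)}$. Zheng (2026) and Diakonikolas et al. (2026) obtain polynomial time for positive output weights. The preprint arXiv:2612.46329 allows a fixed number of negative ones. All of these results concern one hidden layer.

**Techniques.** Nested subspaces of moment tensors are due to Liu and Li (2022) and Diakonikolas and Kane (2024b). Lemma 1 discretizes Itô's representation of Hermite polynomials by iterated integrals. The decoder combines Gaussian reweighting (Barak et al. 2015) with sequential sampling of tensor networks (Ferris and Vidal 2012). Annihilating piecewise functions by differential operators is a known tool in moment inversion (Batenkov 2009). Appendix C uses spectral averaging, as in Wegner's estimate for random Schrödinger operators.

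## Appendix B: Proof of Theorem 1

We use two standard facts about a polynomial $h$ of degree at most $a\ge1$ under a standard Gaussian in any dimension. Hypercontractivity gives $\|h\|_4\le3^{a/2}\|h\|$. The Carbery–Wright inequality gives $\Pr(|h|\le\eta\|h\|)=O(a\eta^{1/a})$ for $h\neq0$.

**Lemma 1 (Evaluation).** *Given $x$ and a train $S$, one can compute in polynomial time a random variable $\tilde H$ with $\mathbb E[\tilde H\mid x]=H_S(x)$. For Gaussian $x$, it satisfies $\mathbb E\tilde H^2\le2\|S\|^2$.*

*Proof.* Let $S$ have order $n\ge1$, and put $r=n^2$. Draw independent standard Gaussian vectors $x_1,\dots,x_r$ conditioned on $\sum_ax_a=\sqrt r\,x$. Set
$$\tilde H=\frac{r^{n/2}}{\sqrt{n!}\binom rn}\sum_{a_1<\dots<a_n}\langle S,x_{a_1}\otimes\dots\otimes x_{a_n}\rangle.$$
For Gaussian $x$, the $x_a$ are unconditionally independent. Each summand has correlation $\mathrm i^nr^{-n/2}S(\zeta)e^{-\|\zeta\|^2/2}$ with $e^{\mathrm i\zeta\cdot x}$. Comparing with (1) gives the conditional mean. The summands are orthogonal with second moment $\|S\|^2$, so
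$$\mathbb E\tilde H^2=\|S\|^2\prod_{j<n}(1-j/r)^{-1}\le2\|S\|^2.$$
To compute the sum, scan $x_1,\dots,x_r$. For each $j\le n$, keep the sum, over the increasing $j$-tuples seen so far, of the product of the first $j$ contracted factors of the train. ∎

**Lemma 2 (Estimation).** *Let $J,1/\eta\le Q^{O(1)}$. Suppose each stage has at most $J$ tests, chosen from the results of earlier stages. Suppose each test has an unbiased evaluation with second moment at most $J$. If $mN$ exceeds a sufficiently large power of $Q$, then with probability $1-\delta/2$, in every stage all workers obtain the same estimate of the Gram matrix, with Frobenius error at most $\eta$. Each stage takes $O(\rho^{-1}\log(NQ))$ gossip rounds.*

*Proof.* Clip labels to $[-\tau,\tau]$, and use fresh randomness for each evaluation. Each worker rounds its total contribution entrywise to multiples of $u=\eta/(NJ)$. First suppose that the exact sum of the rounded contributions is delivered to everyone.

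We have $\mathbb E\|\psi\|^2\le J^2$. Let $\pi_i$ be $K/\bar m$ times the number of pairs of worker $i$ in the stage. There are three sources of error before rounding.

- The operators $\sum_i\pi_if_i\otimes f_i$ and $\frac1N\sum_if_i\otimes f_i$ differ by at most $\sigma^2\sqrt{K/\bar m}$ in expected Hilbert–Schmidt norm. This bound does not involve the tests.
- Since $(y-\bar y)^2\le y^4/\tau^2$, clipping moves $\mathbb E[y\psi]$ by at most $J\sigma^2/\tau$. Both versions of this vector have norm at most $J\sigma$.
- Given the assignment and the earlier stages, the terms $\bar y\bar y'\psi(x)\psi(x')^\top$ are independent, with second moment at most $\tau^4J^4$.

The expected error is therefore at most
$$J^2\left((\sigma^2+\tau^2)\sqrt{K/\bar m}+2\sigma^3/\tau\right).$$
Choose $\tau$ and then $\bar m$ polynomially large, and apply Markov's inequality in each stage. Rounding adds at most $\eta/2$. With the groups of Theorem 2, the first error is absent and each stage has at least $\bar m/(2K)$ pairs, so the same argument applies.

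By Markov's inequality again, the norms of all contributions sum to $Q^{O(1)}$, except with probability $\delta/4$. After $r$ gossip rounds, $N$ times each local value is within $N(1-\rho)^rQ^{O(1)}$ of the sum. The sum lies on the grid, so rounding recovers it exactly once this error is below $u/2$. ∎

For a unit vector $w$, write $\operatorname{err}_t(w)=\operatorname{dist}(w^{\otimes t},V_t)^2$.

**Lemma 3 (Error Reduction).** *For $n\le6t_0$, we have $\operatorname{dist}(w^{\otimes n},E_n)^2\le6\operatorname{err}_{t_0}(w)^{C'}$.*

*Proof.* Let $z_t$ be the projection of $w^{\otimes t}$ onto $V_t$, and put $\Delta_t=z_{t-1}\otimes w-z_t$. Then $\Delta_t\in(V_{t-1}\otimes\mathbb R^d)\ominus V_t$ and $\|\Delta_t\|^2=\operatorname{err}_t(w)-\operatorname{err}_{t-1}(w)$. For $1\le n\le t_0$, telescoping gives
$$w^{\otimes n}=z_{n-1}\otimes w+\sum_{t=1}^{n-1}\Delta_t\otimes w^{\otimes(n-t)}.$$
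We claim that the spaces (2) with at most $j$ blocks approximate $w^{\otimes n}$ with squared error at most $\operatorname{err}_{t_0}(w)^j$. For $j=0$, use the zero tensor. For the inductive step, replace each $w^{\otimes(n-t)}$ by its approximation with $j-1$ blocks. The errors lie in the mutually orthogonal spaces $((V_{t-1}\otimes\mathbb R^d)\ominus V_t)\otimes(\mathbb R^d)^{\otimes(n-t)}$. Their squared norms add, which proves the claim.

For $n\le6t_0$, split $w^{\otimes n}$ into at most six factors of order at most $t_0$ and project each factor. ∎

**Lemma 4 (Decoding).** *If $\operatorname{err}_L(w)\le1/2$, then with probability $1-e^{-Q}$ some $v\in\mathcal V$ satisfies $\|v-w\|\le Q^{-34}$.*

*Proof.* Let $\|X\|_F=1$, and let $v$ be a top right singular vector of $X$. Put
$$\Delta=X^\top X-ww^\top,\qquad \alpha=\mathbb E\big[\|XZ\|\,|w\cdot Z|\big].$$
Since $\operatorname{tr}\Delta=0$, the variable $\xi=Z^\top\Delta Z$ has $\mathbb E\xi^2=2\|\Delta\|_F^2$ and $\mathbb E\xi^4\le60\|\Delta\|_F^4$. Hölder's inequality gives $(\mathbb E|\xi|)^2\ge\frac2{15}\|\Delta\|_F^2$. Factoring $\xi$ as a difference of squares, Cauchy–Schwarz gives $(\mathbb E|\xi|)^2\le4(1-\alpha^2)$.

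Moreover, $vv^\top$ is a nearest rank-one projector to $X^\top X$. Hence $2(1-(v\cdot w)^2)=\|vv^\top-ww^\top\|_F^2\le4\|\Delta\|_F^2$. Together these bounds give
$$\alpha\le\exp\left(-(1-(v\cdot w)^2)/120\right).\tag{5}$$

Some column $S$ of $U_L$ has $|S(w)|\ge(2D)^{-1/2}$. In a run started from this column,
$$|\langle S,g_1\otimes\dots\otimes g_L\rangle|=\prod_t\|X_tg_t\|,$$
and $X_t$ depends only on $g_{t+1},\dots,g_L$. The law of the run has density $\prod_t\|X_tg_t\|^2$ with respect to independent Gaussians. Taking expectations under independent Gaussians,
$$(2D)^{-1/2}\le|S(w)|\le\mathbb E\prod_t\|X_tg_t\|\,|w\cdot g_t|.$$
Call the run good if it records a vector with $1-(v\cdot w)^2\le60\ln(8D)/L$. Integrating $g_1,g_2,\dots$ in turn and using (5), the other runs contribute at most $(8D)^{-1/2}$ to this expectation. By Cauchy–Schwarz, the good runs contribute at most the square root of their probability under the algorithm. That probability is thus at least $1/(8D)$.

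So some run is good with probability $1-e^{-Q}$. For large $Q_0$, one sign of its vector satisfies $\|v-w\|^2\le120\ln(8D)/L\le Q^{-68}$. ∎

The next lemma handles depth. For a flat (affine subspace) $A$, let $p_A$ be its point nearest the origin and $W_A$ its normal space. Write $\mathbb E_A$ for expectation under the standard Gaussian on $A$ centered at $p_A$.

**Lemma 5 (Structure).** *For all $s,c\ge1$ there is an integer $C$ with the following property. Let $Q\ge\max\{2,d,\sigma\}$ and $\varphi\in\mathcal F_{s,\sigma}$. There is $\tilde\varphi\in\mathcal F_{s,\sigma}$ with $\|\varphi-\tilde\varphi\|\le Q^{-c}$ such that each hyperplane of $\tilde\varphi$ contains a flat $A$, an intersection of hyperplanes of $\varphi$, which satisfies (a) and (b).*

*(a) There is a linear combination $\mathcal D_A$ of words of length at most $C$, with coefficients of $\ell_1$-norm at most $Q^C$, such that*
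$$|\langle\varphi,\mathcal D_AH_S\rangle-\mathbb E_AH_S|\le Q^{-c}\|S\|$$
*for every $S$ of order at most $4Q^c$.*

*(b) Let $q$ have order $1\le t\le Q^c$ and $\|q\|\le1$. Suppose $|q(w)|>Q^{-c}$ for some unit $w\in W_A$. Then there are $n\le3t$, a unit $u\in W_A$ and a word $\mathcal D$ of length at most $C$ with*
$$|\langle\varphi,\mathcal DH_{q\otimes u^{\otimes n}}\rangle|\ge Q^{-C}.$$

*Proof.* Suppose the lemma is false. For each $\nu=1,2,\dots$, take an instance for which $C=\nu$ fails. All objects below, including $Q$ and $d$, depend on $\nu$. Call a sequence of numbers

- *moderate* if its absolute value is at most $Q^{O(1)}$;
- *substantial* if its absolute value is at least $Q^{-O(1)}$;
- *negligible* if its absolute value is at most $Q^{-\omega(1)}$ as $\nu\to\infty$.

Every sequence is negligible or has a substantial subsequence. We pass to subsequences finitely many times without comment, also to make bounded discrete data constant. A negligible sequence times a moderate one is negligible.

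Call a flat $A$ *near* if it has codimension $r\le s$ and $e^{\|p_A\|^2}$ is moderate. Cramér's inequality bounds every normalized univariate Hermite polynomial by $2e^{x^2/4}$. Expanding a polynomial $h$ in the coordinates of $W_A$ therefore gives
$$\|h\|_{L^2(A)}\le2^r(1+\deg h)^{r/2}e^{\|p_A\|^2/4}\|h\|.\tag{6}$$

An operator is *admissible* if it is a combination of words of bounded length with moderate coefficients. The number of such words is moderate. For linear functionals on polynomials, write $\mu\to\mu'$ if, for some admissible $\mathcal D$ and negligible $\eta$,
$$|\mu(\mathcal Dh)-\mu'(h)|\le\eta(1+\deg h)^{O(1)}\|h\|\qquad\text{for all }h.$$
This relation is transitive.

Below, a *piecewise polynomial* on a near flat $A$ has at most $s$ hyperplanes of $A$. Its pieces have bounded degree and moderate $L^2(A)$ norms. By (6), a negligible $L^2(A)$ change from $g$ to $\tilde g$ gives $\mathbb E_A[g\,\cdot]\to\mathbb E_A[\tilde g\,\cdot]$.

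**Step 1: deleting hyperplanes.** Let $g$ be a piecewise polynomial on $A$, and let $B$ be one of its hyperplanes. Each cell $\mathcal C$ of the other hyperplanes is split by $B$ into two possibly empty parts $\mathcal C^\pm$. Let $\Delta_{\mathcal C}$ be the polynomial of $\mathcal C^+$ minus that of $\mathcal C^-$. Consider
$$\min\{\Pr\nolimits_A(\mathcal C^+),\ \Pr\nolimits_A(\mathcal C^-),\ \|\Delta_{\mathcal C}\|_{L^2(A)}\}.\tag{7}$$
If (7) is negligible for every cell, delete $B$ and keep in each cell the polynomial of its heavier part. By Hölder's inequality and hypercontractivity, $g$ changes negligibly.

After at most $s$ deletions, $g$ is *reduced*: every remaining hyperplane has a cell for which (7) is substantial.

**Step 2: passing to a hyperplane.** Let $g$ be reduced on a near flat $A$, and let $B$ be any of its hyperplanes. We show that $B$ is near and that
$$\mathbb E_A[g\,\cdot]\to\mathbb E_B[g'\,\cdot],\tag{8}$$
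where $g'$ is a piecewise polynomial on $B$ with fewer hyperplanes and substantial norm.

Each hyperplane of $g$ has substantial measure on both sides, so each is near. Write $B=\{\ell=0\}$, and write the others as $\{\ell'=0\}$. These affine forms have unit gradients parallel to $A$. Put $w=\nabla\ell$, and fix a cell $\mathcal C$ for which (7) is substantial. We need two observations.

First, $\Pr_B(\mathcal C\cap B)$ is substantial. Marginals of log-concave functions are log-concave, so the Gaussian measure of the slice $\mathcal C\cap\{\ell=z\}$ is unimodal in $z$. On one side of zero it never exceeds its value at zero. That value is thus at least $\min_\pm\Pr_A(\mathcal C^\pm)$.

Second, every $\ell'$ has substantial norm on $B$. Write $\ell'=\alpha\ell+\ell''$, with $\ell''$ constant along $w$. If $\|\ell''\|$ were negligible, then eventually $|\alpha|\ge1/2$, and the signs of $\ell'$ and $\alpha\ell$ would differ only with negligible probability. But they differ throughout one of $\mathcal C^\pm$.

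Let the pieces of $g$ have degree at most $a$. Let $J_j$ be the jump of $\partial_w^jg$ across $B$, so that $J_j=\partial_w^j\Delta_{\mathcal C'}$ on $\mathcal C'\cap B$ for each cell $\mathcal C'$. Let $j_0$ be the least $j$ for which some cell has both $\Pr_B(\mathcal C'\cap B)$ and $\|\partial_w^j\Delta_{\mathcal C'}\|_{L^2(B)}$ substantial. It exists, by the Taylor expansion of $\Delta_{\mathcal C}$ in powers of $\ell$.

For $j<j_0$, the norm of $J_j$ is negligible. By Carbery–Wright, applied to each factor on the cell that defines $j_0$, the function
$$g'=J_{j_0}\prod_{\ell'}(\ell')^{a+1}$$
has substantial norm on $B$. Its pieces have moderate norms by (6).

Put $\pi=\ell^{a-j_0}\prod_{\ell'}(\ell')^{a+1}$, and let $\beta$ be the distance from $p_A$ to $B$. Integrate by parts $a+1$ times along each line in direction $w$. The pieces of $g$ are annihilated. The boundary terms at the other hyperplanes vanish, because $\pi$ vanishes there to order $a+1$. What remains is
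$$\mathbb E_A\big[g\,(\partial_w^*)^{a+1}(\pi h)\big]=\frac{e^{-\beta^2/2}}{\sqrt{2\pi}}\sum_{j=0}^a\mathbb E_B\big[J_j\,(\partial_w^*)^{a-j}(\pi h)\big],$$
where the prefactor is the one-dimensional Gaussian density at $\beta$.

The terms with $j>j_0$ vanish because of the factor $\ell^{a-j_0}$. The terms with $j<j_0$ are negligible by (6). The term $j=j_0$ is $\pm(a-j_0)!\,\mathbb E_B[g'h]$. Dividing by the substantial prefactor proves (8).

**Step 3: reaching a flat.** Let $\tilde\varphi$ be the reduction of $\varphi$ on $\mathbb R^d$. Starting with any one of its hyperplanes, alternate Steps 2 and 1 until no hyperplane remains. We reach a near flat $A$ inside the starting hyperplane, and a polynomial $g$ on $A$ of substantial norm.

Expand $g$ in the Hermite basis of $A$. Take the highest degree whose component is substantial, and let $\alpha$ index the largest coefficient of that degree. This coefficient is substantial, since there are moderately many. Then $\partial^\alpha g$ is a substantial constant plus a negligible polynomial. Since $\mathbb E_A[g(\partial^*)^\alpha h]=\mathbb E_A[(\partial^\alpha g)h]$, we conclude that
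$$\langle\varphi,\cdot\rangle\to\mathbb E_A.\tag{9}$$

Thus the approximation claim and (a) hold with $C=\nu$ for large $\nu$. So (b) must fail for some flat $A$ and some $q,t,w$. Here $t$ is moderate and $q(w)$ is substantial. By (9),
$$\eta:=\max_{n\le3t}\ \max_{u\in W_A,\ \|u\|=1}|\mathbb E_AH_{q\otimes u^{\otimes n}}|$$
is negligible.

**Step 4: a near flat detects all its normal directions.** We show that $\eta$ cannot be negligible. Averaging $H_S$ over the directions parallel to $A$ restricts $S$ to $W_A$. We may therefore work in $W_A=\mathbb R^r$, take $q$ symmetric, and replace $\mathbb E_A$ by evaluation at $p=p_A$. There are two cases.

*Case 1: $2^t$ is moderate.* By polarization, $|H_{q\otimes g}(p)|\le\eta(e\sqrt r)^n\|g\|$ for every $g$ of order $n\le t$. Apply this to the homogeneous parts of the polynomial $g(z)=q(2p-z)$. Its part of degree $n$ has tensor norm at most $\binom tn(2\|p\|)^{t-n}$. Also, $g(p+\mathrm iZ)$ is the conjugate of $q(p+\mathrm iZ)$. Hence
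$$\mathbb E|q(p+\mathrm iZ)|^2\le\eta(e\sqrt r)^t\sum_{n=0}^t\sqrt{(t+n)!}\binom tn(2\|p\|)^{t-n}\le\eta(e\sqrt r)^t(2t)^te^{t+\|p\|^2/2}.$$
The top Hermite component of $Z\mapsto q(p+\mathrm iZ)$ shows that the left side is at least $t!\|q\|^2\ge(t/e)^tq(w)^2$. So $q(w)$ is negligible, a contradiction.

*Case 2: $2^{-t}$ is negligible.* Put $R_S=H_S\gamma$. By (1) and Fourier inversion, every $S$ of order $n$ satisfies
$$\sup_x|R_S(x)|\le O\big((n+1)^{r/2}\big)\max_{\|u\|=1}|S(u)|.\tag{10}$$
Taking $\zeta=\sqrt t\,w$ in (1) shows that $\int|R_q|\ge|q(w)|(t^te^{-t}/t!)^{1/2}$ is substantial. The integral of $|R_q|$ outside a ball is at most the square root of the Gaussian measure there. So there is a point $x_0$ with $\|x_0\|^2=O(\log Q)$ at which $R_q(x_0)$ is substantial.

Put $F(y)=R_q(\sqrt2p-y)$ and $y_0=\sqrt2p-x_0$. Then $F(y_0)\gamma(y_0)$ is substantial. Expand $F=\sum_nH_{F_n}$ with symmetric tensors $F_n$. Multiplying the Fourier transforms in (1) gives
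$$F_n(u)=(R_q*R_{u^{\otimes n}})(\sqrt2p)=2^{-r/2}a_nR_{q\otimes u^{\otimes n}}(p),\qquad a_n^2=2^{-t-n}\binom{t+n}t.$$
We have $a_n\le1$, and Hoeffding's inequality gives $a_n\le e^{-n/12}$ for $n>3t$. By (10), the series $\sum_nR_{F_n}$ converges uniformly to $F\gamma$, and
$$|F(y_0)|\gamma(y_0)\le O(t^{r/2+1})\,\eta+\sum_{n>3t}O(n^r)e^{-n/12}.$$
The right side is negligible, a contradiction. ∎

**Proof of Theorem 1.** Every $V_t$ has dimension at most $D$. Hence all spaces, trains and lists in the algorithm have size $Q^{O(1)}$. By Lemmas 1 and 2, we may assume that every estimated quadratic form has operator-norm error at most $\kappa^2/4$. These lemmas also give the stated costs. By Chebyshev's inequality, polynomially many Gaussian draws produce $\Gamma$ with probability $1-\delta/10$.

Assumption 4 implies
$$|\langle\phi_j,h\rangle|\le\|h\|_*/\sqrt\lambda\qquad\text{for all }j\text{ and }h.\tag{11}$$
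Apply Lemma 5 to every $\phi_j$. Let $\mathcal W$ be the union of the unit spheres of the resulting spaces $W_A$. It contains the normal of every hyperplane of every $\tilde\phi_j$.

*Tracking.* We prove by induction over the stages that
$$\operatorname{err}_t(w)\le2tQ^{-140}\qquad\text{for all }w\in\mathcal W.\tag{12}$$
This is clear for $t=1$. If it holds at $t_0$, then $\operatorname{err}_{t_0}(w)\le1/Q$, and Lemma 3 gives
$$\operatorname{dist}(u^{\otimes n},E_n)^2\le\kappa^2/T\qquad(u\in\mathcal W,\ n\le6t_0).\tag{13}$$

Fix $t\in(t_0,2t_0]$. On tensors of any order at most $4L$, each functional $S\mapsto\langle f_i,\mathcal DH_S\rangle$ has squared norm at most $\sigma^2(4L+C)^C$. Bessel's inequality then gives $\operatorname{tr}G_t\le T$, regardless of the dimensions of the spaces $E_n$. So the $(D+1)$-st eigenvalue of $G_t$, if there is one, is at most $\kappa^2/2$. Every unit $q\in E_t\ominus Y_t$ therefore has $G_t(q)\le\kappa^2$.

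We claim that
$$q\in E_t,\quad\|q\|=1,\quad G_t(q)\le\kappa^2\quad\Longrightarrow\quad|q(w)|\le Q^{-70}\ \text{ for all }w\in\mathcal W.\tag{14}$$
Take $u\in\mathcal W$ and $n\le3t$. Split $u^{\otimes n}$ into its projection onto $E_n$ and a remainder. By (3) and (13), $\|\mathcal DH_{q\otimes u^{\otimes n}}\|_*\le2\kappa$ for every word of length at most $C$. By (11), its correlation with each $\phi_j$ is at most $2\kappa/\sqrt\lambda<Q^{-C}$. Lemma 5(b) now gives (14).

From (13) and (14), $\operatorname{dist}(w^{\otimes t},Y_t)^2\le2Q^{-140}$. Projecting onto $V_{t-1}\otimes\mathbb R^d$ and using Pythagoras,
$$\operatorname{err}_t(w)\le\operatorname{err}_{t-1}(w)+\operatorname{dist}(w^{\otimes t},Y_t)^2.$$
This proves (12).

*Approximation.* By (12) and Lemma 4, with probability $1-kse^{-Q}$ every normal of every $\tilde\phi_j$ is within $Q^{-34}$ of the list.

Two affine forms with unit gradients, at $L^2$ distance at most $\eta\le1$, differ in sign with probability at most $2\sqrt\eta$. This follows from the Gaussian density bound and Chebyshev's inequality. So every halfspace of $\tilde\phi_j$ agrees with a candidate except with probability $2Q^{-16}$. For offsets outside $[-Q,Q]$, use the nearest endpoint of the grid.

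Let $\phi_j'$ be $\tilde\phi_j$ with its halfspaces replaced by these candidates. Hölder's inequality and hypercontractivity give $\|\phi_j-\phi_j'\|\le2Q^{-3}$. Expanding the cell indicators gives $\phi_j'=\mathbf c_j\cdot\mathbf b$ with $\|\mathbf c_j\|\le4^s\sigma\le Q$.

*Compression to width $k$.* The map $\Psi a=a\cdot\psi$ is a contraction into $L^2(\gamma)$. Put $a=\Gamma^{1/2}\mathbf c_j$, so that $\Psi a=\phi_j'$. Then
$$\|a-\Psi^*\Psi a\|^2\le\|a\|^2-\|\Psi a\|^2\le Q^{-6},$$
and hence $\|a-\Psi^*\phi_j\|\le3Q^{-3}$.

The form $a'\mapsto\|\Psi a'\|_*^2$ has rank at most $k$. It is therefore at most $\kappa^2$ on unit vectors orthogonal to the columns of $U$. By (11), $\|(I-UU^\top)\Psi^*\phi_j\|\le\kappa/\sqrt\lambda\le Q^{-3}$. It follows that
$$\|\phi_j-\langle U^\top a,\hat\phi\rangle\|\le6Q^{-3}.$$
Summing over $j$ with weights $\theta_j$ proves (4), since $6\sqrt k\,Q^{-3}\le\epsilon$. The failure probabilities total at most $\delta$. ∎

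## Appendix C: Proof of Theorem 2

Before the compression step, the proof of Theorem 1 used Assumption 4 only to establish (14). It suffices to prove (14) under Assumption 5.

Work in the run with exact sums from Lemma 2, and condition on the earlier stages. This fixes $E_t$ and leaves the heads of the current group independent. Fix a feature $j$, one of its flats $A$, and $t$. The flat passes through the origin. With $Z$ standard Gaussian on $W_A$, the bilinear form
$$B(q,q')=(-1)^t\,\mathbb E_AH_{q\otimes q'}=\mathbb E[q(Z)q'(Z)]/\sqrt{(2t)!}$$
on $E_t$ is therefore positive semidefinite. Its rank is at most $R=(2L)^s$.

The forms of degree $t$ on the sphere of $W_A$ make up a rotation-invariant space of dimension at most $R$. Its reproducing kernel has constant diagonal, so $q(w)^2$ is at most $R$ times the spherical mean of $q^2$. Also $\mathbb E\|Z\|^{2t}\ge(2t-1)!!\ge\sqrt{(2t)!/(2t)}$. Hence
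$$q(w)^2\le R\sqrt{2L}\,B(q,q)\qquad\text{for unit }w\in W_A.\tag{15}$$

Put $\eta=Q^{-c}$, and let $M_i$ be the symmetric matrix of the form $(-1)^t\langle f_i,\mathcal D_AH_{q\otimes q'}\rangle$ on $E_t$. By Lemma 5(a), $M_i$ is within $\eta$ in operator norm of
$$M_i'=M_i^0+\theta_{ij}B,$$
where $M_i^0$ does not depend on $\theta_{ij}$. Define
$$\xi_i=\operatorname{tr}\big[\eta B(M_i'^2+\eta^2I)^{-1}\big]=\frac{\partial}{\partial\theta_{ij}}\operatorname{tr}\arctan(M_i'/\eta)\ge0.$$
By eigenvalue interlacing, its integral over $\theta_{ij}\in\mathbb R$ is at most $\pi R$. So $\mathbb E\xi_i\le\pi R/\lambda$.

Write $\operatorname{avg}$ for the average over the group. There are at most $ksL$ triples $(j,A,t)$. By Markov's inequality, $\operatorname{avg}\xi_i\le Q^{72}R$ for all of them, with probability at least $1-\delta/10$.

The definition of $\xi_i$ implies $B\preceq(\xi_i/\eta)(M_i'^2+\eta^2I)$. Evaluate this at a unit $q$, take square roots, average, and apply Cauchy–Schwarz. This gives
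$$B(q,q)\le\eta^{-1}(\operatorname{avg}\xi_i)\big(\operatorname{avg}\|M_i'q\|^2+\eta^2\big).$$
Suppose $G_t(q)\le\kappa^2$. The terms $n=t$ in (3) give $(\operatorname{avg}\|M_iq\|^2)^{1/2}\le Q^C\kappa=\eta$, so $\operatorname{avg}\|M_i'q\|^2\le4\eta^2$. By (15) and the choice of $c$,
$$q(w)^2\le5Q^{72}R^2\sqrt{2L}\,Q^{-c}\le Q^{-140}.$$
This is (14). The tracking and approximation steps now place every $\phi_j$ within $2Q^{-3}$ of the span of $\mathbf b$, which proves the theorem. ∎

## Appendix D: Proof of Corollary 1

The first claim is immediate from Theorem 1.

For the second, we use Theorem 11.3 of Györfi et al. (2002). Suppose the labels lie in $[-\tau,\tau]$. Fit least squares on $m'$ samples over a linear space of dimension $k$, and truncate the predictions at $\pm\tau$. The theorem bounds the expected squared $L^2$ error by $O(\tau^2k(1+\log m')/m')$ plus eight times the squared distance from the regression function to that space.

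Apply this to the span of $\hat\phi$, after clipping the labels at $\tau=\sigma\sqrt{2\log m'}$. Clipping changes the regression function by at most
$$\big(\mathbb Ey^4\cdot\Pr(|y|>\tau)\big)^{1/2}=O(\sigma^2/m')$$
in squared norm. By (4), the original regression function is within $\epsilon\|\theta\|$ of the span. The triangle inequality gives the stated bound. ∎
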